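# When the true graph is not enough for prediction: limits on correcting for manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tillman and Spirtes (2010) showed that a predictor based on the Markov blanket of the manipulated graph can be trained on unmanipulated data, provided that no manipulated child of the target is an ancestor of an unmanipulated child. Otherwise they apply a correction computed from a linear Gaussian model. We ask what the correction costs without such a model. We consider a binary target and $K$-valued features in a known, fully observed causal graph. Probability tables are within a factor of two of uniform, manipulated variables are randomized uniformly, and the learner has a hypothesis class containing the best classifier for the manipulated population. For every graph, classes of bounded VC dimension can be learned with a sample size independent of $K$ exactly when the ancestor condition holds. When it fails, every learner with $o(\sqrt K)$ cases has worst-case excess error at least as large as the worst-case bias of the uncorrected method, up to a factor depending on the graph. We then find the exact power of $K$ required for two families of graphs. For example, suppose the target has $r$ manipulated children, which have no other parents and are all parents of one unmanipulated child. Then choosing between two given classifiers, to a small fixed excess error, takes $\Theta(K^{r/(r+1)})$ cases.

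**Keywords:** causal prediction, manipulations, Markov blanket, sample complexity, lower bounds

## 1. Introduction

Supervised learning does not require a model of the features. If a small hypothesis class contains the best classifier, a small sample will find a good one, however complicated the rest of the distribution is. We ask whether this remains true when variables are manipulated after training and the causal graph is known.

Tillman and Spirtes (2010) give a case in which it does. By their Theorem 2, the distribution of the target given its Markov blanket in the manipulated graph is invariant if no manipulated child of the target is an ancestor of an unmanipulated child. We call this the *ancestor condition*. When it holds, the graph selects the features and an ordinary learner does the rest. When it fails, they correct the predictor using the covariance matrix implied by a fitted linear model. They regard such parametric assumptions as a limitation of existing algorithms rather than of causal inference itself.

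We show that the ancestor condition marks exactly where a correct graph and a correct hypothesis class suffice. Our setting has a binary target, $K$-valued features, no hidden variables, nearly uniform tables and uniformly randomized manipulations. Thus the training and test distributions have bounded density ratios, and nothing has to be extrapolated.

First, for every graph we determine, up to constants depending on the graph, the error that cannot be removed uniformly in $K$. It is the largest product of edge strengths along a path from the target, through a manipulated child, to a parent of an unmanipulated child. Omitting the correction attains this order, apart from the usual sampling error.

Second, we bound the number of cases needed to remove this error for a given $K$. The bounds match for two families of graphs in which one unmanipulated child has the relevant manipulated children and their parents as its own parents. The exponent solves a partition problem and is often fractional. With $r$ manipulated children as in the abstract, estimating their tables takes order $K$ cases, and finding pairs of cases that agree on all of them takes order $K^{r/2}$. The correct order is $K^{r/(r+1)}$, which is smaller than both for $r\ge2$.

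Later work on manipulated children mostly concerns population quantities. Pfister et al. (2021) and Kühne et al. (2026) study the optimality of invariant feature sets. Subbaswamy et al. (2019) predict from the manipulated distribution whenever it is identifiable, which it always is here. Kostin et al. (2026) give finite-sample bounds for choosing among invariant linear predictors with labelled data from the test population.

The closest lower bounds come from other problems. Robins and Ritov (1997) showed that adjusting for a rich covariate can be impossible without smoothness. Related obstacles arise in conditional independence testing (Canonne et al., 2018; Shah and Peters, 2020) and domain adaptation (Ben-David and Urner, 2012). Our Theorem 2 adapts the random-sign constructions of this literature (see also Robins et al., 2009) to directed paths and to an exactly specified predictor. Zeng et al. (2024) estimate a homogeneous treatment effect from about $\sqrt K$ cases when a covariate has $K$ values, which parallels our case $r=1$. To our knowledge, the characterization for all graphs and the exponents for several manipulated children are new.

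Section 2 fixes the setting. Section 3 proves the characterization, section 4 gives the sample sizes, and section 5 discusses what remains open.

## 2. Formal preliminaries

Let $\mathcal G$ be a causal DAG over a *target* $T\in\{-1,1\}$ and a set of *features* $\mathbf X$, with no unmeasured common causes. Each feature takes $K$ values, where $K$ is a multiple of 4. We write $\mathbf{Pa}_V$ and $\mathbf{Ch}_V$ for the parents and children of $V$. A *network* assigns a table $P(V\mid\mathbf{Pa}_V)$ to each node, and $P$ is the product of the tables. A set $\mathbf Z\subseteq\mathbf X$ is *manipulated* by replacing its tables with uniform distributions, which gives the distribution $P_M$.

A network is *regular* if each table entry is between one half and twice its value in a uniform table. Throughout, $c$ and $C$ are positive constants that depend only on $\mathcal G$, $T$ and $\mathbf Z$, and may change from line to line. In a regular network, every marginal of $P$ or $P_M$ lies between $c$ and $C$ times the uniform distribution.

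Let $\mathbf U=\mathbf{Ch}_T\setminus\mathbf Z$ be the set of unmanipulated children. As a function of $t$,

$$P_M(t\mid x)\ \propto\ P(t\mid \mathbf{pa}_T)\prod_{U\in\mathbf U}P(u\mid\mathbf{pa}_U).\tag{1}$$

This depends on $x$ only through the *manipulated Markov blanket* $\mathbf B$, which consists of $\mathbf{Pa}_T$, $\mathbf U$, and the parents of $\mathbf U$ other than $T$. A manipulated child of $T$ is *upstream* if it is an ancestor in $\mathcal G$ of a member of $\mathbf U$. We denote the upstream children by $Z_1,\dots,Z_r$. The ancestor condition says that $r=0$.

Let $\eta(x)=E_M[T\mid x]$. A *Bayes classifier* $h^*$ takes values in $\{-1,1\}$ and agrees with the sign of $\eta$ wherever $\eta\neq0$. The *excess error* of a classifier $h$ is

$$\mathcal E(h)=P_M(h\ne T)-P_M(h^*\ne T)=\sum_xP_M(x)\,|\eta(x)|\,1\{h(x)\ne h^*(x)\}.\tag{2}$$

A class $\mathcal H$ of classifiers that depend only on $\mathbf B$ is *correct* for a network if it contains a Bayes classifier. A *learner* knows $\mathcal G,T,\mathbf Z,K$ and $\mathcal H$, and receives $N$ independent cases from $P$. It may be randomized, and it may return any classifier on $\mathbf X$.

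We use two elementary facts.

**Fact A.** Let $Q$ be a positive measure on $T$ and a set of features containing $\mathbf B$. Suppose that $Q(t\mid x)=P_M(t\mid x)$, and that the marginal of $Q$ on $\mathbf B$ is at least $c$ times uniform. If the network is regular and $h,h^*$ depend only on $\mathbf B$, then
$$\mathcal E(h)\le C\,[\,Q(h\ne T)-Q(h^*\ne T)\,].$$
Indeed, the difference on the right is the sum in (2) with $Q$ in place of $P_M$.

**Fact B** (Le Cam's method). For each $\sigma\in\{-1,1\}$, draw a network at random and then draw the training data from it. Suppose the two resulting data distributions are within total variation $1/2$. Suppose also that every network of sign $\sigma$ has $\mathcal E(h)\ge a_\sigma(h)\ge0$, where $a_1(h)+a_{-1}(h)\ge a$ for all $h$. Then every learner has expected excess error at least $a/4$ on one of the networks. Indeed, the two data distributions share mass at least $1/2$, so the two average errors sum to at least $a/2$.

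## 3. Learnability of predictions under manipulations

The *strength* of an edge $W\to V$ is the largest total variation distance between two rows of the table of $V$ whose parent values differ only at $W$. Fix a bound $\rho_e\in(0,1]$ on the strength of each edge $e$. Edges into $\mathbf U$ are left unrestricted, so they have $\rho_e=1$.

A *feeding path* is a directed path $T\to V_1\to\dots\to V_\ell$, with $\ell\ge1$, such that $V_1\in\mathbf Z$, no $V_i$ is in $\mathbf U$, and $V_\ell$ is a parent of a member of $\mathbf U$. Define

$$\Pi=\max_{\text{feeding paths}}\ \prod_{e\text{ on the path}}\rho_e ,$$

with $\Pi=0$ if there is no feeding path. A path from a manipulated child to $\mathbf U$ can be stopped just before it first enters $\mathbf U$. Hence $\Pi=0$ exactly when the ancestor condition holds.

We first consider the uncorrected method, which minimizes training error over $\mathcal H$.

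**Theorem 1** *Let a regular network obey the bounds $\rho_e$, and let $\mathcal H$ be a correct class of VC dimension at most $v$, where $v\geq 1$. If $\hat h$ minimizes training error over $\mathcal H$, then*
$$E\,\mathcal E(\hat h)\le C\big(\Pi+\sqrt{v/N}\big).$$

**Proof** Let $P^\circ$ be the distribution obtained when each manipulated child of $T$ keeps its table but reads the value 1 in place of $T$. This network is regular, and $T$ occurs in it only through the factors in (1). So Fact A applies with $Q=P^\circ$.

We compare $P$ and $P^\circ$ by a standard coupling (compare Polyanskiy and Wu, 2017). Generate one case from each in topological order, using a maximal coupling of the two relevant rows at every node. Let $d_V$ be the probability that the cases differ at $V$. Changing one parent at a time gives

$$d_V\le\rho_{T\to V}\,1\{V\in\mathbf Z\cap\mathbf{Ch}_T\}+\sum_{W\in\mathbf{Pa}_V}\rho_{W\to V}\,d_W .$$

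Thus $d_V$ is at most the sum of $\prod_e\rho_e$ over directed paths from $T$ to $V$ whose second node is in $\mathbf Z$. In particular $d_T=0$.

If $V\in\mathbf B$, each such path begins with a feeding path. Either it enters $\mathbf U$ and we stop it just before, or $V$ is a descendant of $T$ in $\mathbf B\setminus\mathbf U$ and hence a parent of a member of $\mathbf U$. So the marginals of $P$ and $P^\circ$ on $\{T\}\cup\mathbf B$ are within total variation $C\Pi$.

The expected largest difference between training error and true error over $\mathcal H$ is at most a universal constant times $\sqrt{v/N}$ (Devroye and Lugosi, 2001, chapters 3–4). Since $h^*\in\mathcal H$, the expectation of $P(\hat h\ne T)-P(h^*\ne T)$ is at most $C\sqrt{v/N}$. Replacing $P$ by $P^\circ$ adds at most $C\Pi$, and Fact A completes the proof. ■

The term $\Pi$ bounds the bias from omitting the correction. Since $P_M$ is identifiable, one might expect a better learner to remove it. The next theorem shows that this is impossible uniformly in $K$, even if the manipulated regression function is known up to one bit.

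**Theorem 2** *Suppose the ancestor condition fails. For every $K$ there are two nowhere zero functions $\eta_1,\eta_{-1}$ of $\mathbf B$ with the following property. For every learner with $N\le c\sqrt K$, some regular network obeying the bounds $\rho_e$ has $\eta\in\{\eta_1,\eta_{-1}\}$ and gives the learner expected excess error at least $c\Pi$. In particular, $\mathcal H=\{\operatorname{sign}\eta_1,\operatorname{sign}\eta_{-1}\}$ is correct for this network.*

**Proof** Take a feeding path $T\to V_1\to\dots\to V_\ell$ attaining $\Pi$, with edge bounds $\rho_1,\dots,\rho_\ell$. Let $U\in\mathbf U$ be a child of $V_\ell$. Every node other than $V_1,\dots,V_\ell,U$ gets a uniform table.

Write the value of $V_i$ as a *key* $k_i\in\{1,\dots,K/2\}$ and a *bit* $b_i\in\{-1,1\}$. Draw independent uniform signs $\xi_i(k)$ for all $i$ and $k$. These signs are part of the network. Put $y_0=t$ and $y_i=b_i\xi_i(k_i)$, and give $V_i$ the table

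$$\frac1K\Big(1+\frac{\rho_i}{2}\,y_{i-1}y_i\Big).$$

This table is regular, and the edge into $V_i$ on the path has strength $\rho_i/2$. Write $y=y_\ell$ and $\theta=2^{-\ell-3}\Pi\le1/16$. Under $P$ we have $E[y\mid t]=8\theta t$.

Divide the values of $U$ into four equal parts, indexed by $j\in\{1,2\}$ and $b\in\{-1,1\}$. For $\sigma\in\{-1,1\}$, give each value in part $(j,b)$ the probability

$$\frac{1}{K(1-\theta^2)}\times\begin{cases}(1+\sigma\theta tb)\,(1-\sigma yb/8),&j=1,\\[2pt](1+tb/4)\,(1-2\theta^2+\theta yb/2),&j=2.\end{cases}\tag{3}$$

Averaged over $b$, the two products are $1-\theta ty/8$ and $1-2\theta^2+\theta ty/8$. Their mean is $1-\theta^2$, so (3) is a probability table. It is regular because $\theta\le1/16$.

The second factor in each line of (3) does not involve $t$. By (1), the regression function is therefore $\eta_\sigma=\sigma\theta b$ when $j=1$ and $\eta_\sigma=b/4$ when $j=2$, whatever the signs $\xi$ are. By (2) and regularity,

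$$\mathcal E(h)\ge c\,\theta\cdot\mathrm{Unif}\{x: j=1,\ h(x)\ne\sigma b\}.$$

The two uniform probabilities, for $\sigma=1$ and $\sigma=-1$, sum to $1/2$.

It remains to compare the training distributions. Each case can be generated by first drawing $t,y_1,\dots,y_\ell$, the keys and the remaining features, none of which requires $\xi$, and then setting $b_i=y_i\xi_i(k_i)$. The keys are uniform and independent of the other quantities drawn first. With probability at least $1-\ell N^2/K$, no two cases have the same key at any $V_i$. Given such keys, averaging over $\xi$ makes all the bits $b_i$ uniform and independent of one another and of the remaining data.

The data can then depend on $\sigma$ only through the distribution of $U$ given $T$. This distribution is (3) with $y$ replaced by $8\theta t$. The first product becomes $(1+\sigma\theta tb)(1-\sigma\theta tb)=1-\theta^2$, and the second does not contain $\sigma$. Hence the two data distributions are within total variation $\ell N^2/K\le1/2$. Fact B gives the result. ■

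Together the theorems show that, for regular networks, correct classes of bounded VC dimension are learnable uniformly in $K$ if and only if the ancestor condition holds. If $K\to\infty$ first and then $N\to\infty$, the smallest achievable worst-case error is of order $\Pi$, and the uncorrected method achieves that order.

The lower bound also applies to continuous features. Replace each value by a uniform point in one of $K$ equal subintervals of $[0,1]$, with the four parts of $U$ occupying the four quarters. The conditional densities lie in $[1/2,2]$, and the two hypotheses no longer depend on $K$. The bound $c\Pi$ then holds at every sample size.

Assuming faithfulness does not help. For a fixed DAG with finite state spaces, the unfaithful tables have Lebesgue measure zero (Meek, 1995). The permitted tables form a convex set with nonempty interior, and $\eta_\sigma$ is nowhere zero. So arbitrarily small perturbations make our networks faithful and keep $\mathcal H$ correct, although $\eta$ is then only close to $\eta_\sigma$.

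## 4. Sample size results

We now drop the bounds on edge strengths and ask how many cases the correction needs for a given $K$. For each upstream child, let

$$A_i=\{Z_i\}\cup(\mathbf{Pa}_{Z_i}\setminus\{T\}).$$

Its table has order $K^{|A_i|}$ entries. Importance weighting would divide by these entries, but Fact A shows that it is enough to cancel their dependence on $t$. This can be done by multiplication, as with the overlap weights of Li et al. (2018). Products of probabilities have unbiased estimates even when most table entries have never been observed.

Let $\mathbf{An}$ consist of $T$, $\mathbf U$ and all their ancestors. A *balancing list* is a list $(S_1,s_1),\dots,(S_J,s_J)$ of feature sets $S_j\subseteq\mathbf{An}$ and signs $s_j$ such that, in every regular network on $\mathcal G$,

$$\prod_{i=1}^rP(z_i\mid\mathbf{pa}_{Z_i})\ \prod_{j=1}^JP(T=s_jt,\ x_{S_j})\quad\text{does not depend on }t.\tag{4}$$

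We write $a_+=\max(a,0)$. In the next theorem, constants may also depend on the list.

**Theorem 3** *Suppose a balancing list and a number $\kappa\ge0$ satisfy $\sum_j(|S_j|-\kappa)_+\le\kappa$. For every class with $2\le|\mathcal H|<\infty$, there is a learner such that*
$$E\,\mathcal E(\hat h)\le C\sqrt{K^\kappa\log|\mathcal H|\,/\,N}$$
*on every regular network for which $\mathcal H$ is correct.*

**Proof** For a case $\omega=(t,x)$, let $w_j(\omega)=K^{|S_j|}P(T=s_jt,x_{S_j})$ and $w=\prod_jw_j$. These weights lie between $c$ and $C$. The children of $T$ in $\mathbf{An}$ are the members of $\mathbf U$ and the upstream children. So by (1) and (4), the measure $Q=wP$ on $\mathbf{An}$ satisfies the conditions of Fact A. It suffices to estimate $Q(h\ne T)$ uniformly over $\mathcal H$.

Take $J+1$ independent batches, each of $n\ge K^\kappa$ cases. Define $\hat w_j$ by replacing the probability in $w_j$ with its frequency in batch $j$. Let $\hat Q(h)$ be the average of $1\{h(x)\ne t\}\prod_j\hat w_j(\omega)$ over the remaining batch. This estimate is unbiased. For fixed cases $\omega,\omega'$, the multinomial second moments give

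$$E[\hat w_j(\omega)\hat w_j(\omega')]\le w_j(\omega)w_j(\omega')+C\,\frac{K^{|S_j|}}{n}\,1\{x_{S_j}=x'_{S_j}\}.$$

Two independent cases agree on a feature set $S$ with probability at most $CK^{-|S|}$. Separating the diagonal and off-diagonal terms of $\hat Q(h)^2$ therefore gives

$$\operatorname{Var}\hat Q(h)\le\frac Cn\prod_j\Big(1+\frac{K^{|S_j|}}n\Big)+C\sum_{\emptyset\ne R\subseteq\{1,\dots,J\}}n^{-|R|}\,K^{\sum_{j\in R}|S_j|-|\bigcup_{j\in R}S_j|}.$$

The first term is at most $CK^\kappa/n$ by the assumption on $\kappa$. The term indexed by $R$ equals $(K^\kappa/n)^{|R|}$ times $K$ to the power

$$\sum_{j\in R}(|S_j|-\kappa)-\Big|\bigcup_{j\in R}S_j\Big|.$$

This power is at most zero. If some $j\in R$ has $|S_j|>\kappa$, the sum is at most $\kappa$ and the union has more than $\kappa$ elements. Otherwise the sum itself is at most zero. Hence the variance is at most $\tau^2=CK^\kappa/n$.

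Repeat the estimate on $m$ disjoint groups of batches and take the median, where $m$ is the least odd integer that is at least $\max(3,\log_2|\mathcal H|)$. By Chebyshev's inequality, a given median is wrong by more than $u\tau$ with probability at most $2^mu^{-m}$. The largest error over $\mathcal H$ thus exceeds $u\tau$ with probability at most $(4/u)^m$, and its expectation is at most $8\tau$.

Choose $\hat h$ with the smallest median, using $n=\lfloor N/(m(J+1))\rfloor$, and apply Fact A. If this $n$ is smaller than $K^\kappa$, the claim follows from $\mathcal E\le1$. ■

Two balancing lists will be useful.

The first works in every graph. It contains $(A_i,-1)$ and $(A_i\setminus\{Z_i\},1)$ for each $i$. The factors in (4) belonging to $i$ multiply to $P(t,x_{A_i})P(-t,x_{A_i})$, which does not depend on $t$. If $r\ge1$, this list permits some $\kappa<\max_i|A_i|$. So the correction always needs a smaller power of $K$ than the size of the largest upstream table.

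The second applies when the parents of the upstream children, other than $T$, are d-separated from $T$ given the empty set. Take any partition $\mathcal P$ of $\{1,\dots,r\}$, and put $A_g=\bigcup_{i\in g}A_i$ for each block $g$. The list contains $(A_g,-1)$ and $(\emptyset,1)$ for each block. To check (4), let $W_g=A_g\setminus\{Z_i:i\in g\}$. Its members are not descendants of $T$ and are jointly independent of $T$. The factors belonging to $g$ therefore multiply to

$$P(t)P(-t)P(x_{W_g})\prod_{i\in g}P(z_i\mid t,x_{W_g})\,P(z_i\mid -t,x_{W_g}),$$

which does not depend on $t$.

This suggests an exponent. For any nonempty sets $A_1,\dots,A_q$, with $q\ge1$, let $\kappa(A_1,\dots,A_q)$ be the solution of

$$\kappa=\min_{\mathcal P}\sum_{g\in\mathcal P}\big(|A_g|-\kappa\big)_+ ,\tag{5}$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,q\}$. The right side is continuous, nonincreasing in $\kappa$, and positive at zero. So the solution is unique and positive.

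For independent uniform features, $K^\kappa$ is the sample size at which some case first has, for every $i$, another case agreeing with it on $A_i$. We show that learning can be impossible below this size. This is harder than Theorem 2, since the sample may already contain many partial matches, and all of them must be made uninformative.

**Theorem 4** *Let $\mathcal G$ be any DAG, let $U\in\mathbf U$, and let $Z_1,\dots,Z_q$, with $q\ge1$, be manipulated children of $T$ that are parents of $U$. Put $\kappa=\kappa(A_1\cap\mathbf{Pa}_U,\dots,A_q\cap\mathbf{Pa}_U)$. For every $K$ there is a class $\mathcal H$ of two classifiers such that every learner with $N\le cK^\kappa$ has expected excess error at least $c$ on some regular network for which $\mathcal H$ is correct.*

**Proof** Within this proof, write $A_i$ for $A_i\cap\mathbf{Pa}_U$. Let $I=\{i\le q:|A_i|>\kappa\}$. This set is nonempty, since otherwise the partition into singletons would make the right side of (5) zero. Any partition $\mathcal P$ of $I$ can be extended by singletons at no cost in (5), so

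$$\sum_{g\in\mathcal P}(|A_g|-\kappa)\ge\kappa.\tag{6}$$

Let $a=\min_{i\in I}|A_i|$, and fix an integer $D\ge\kappa/(a-\kappa)$.

*Step 1: matches in the sample.* Write each feature value as a key in $\{1,\dots,K/2\}$ and a bit in $\{-1,1\}$. In every network below, $T$ and all the keys are independent and uniform. For $i\in I$, the $i$th *cell* of a case consists of the index $i$ and the keys of the variables in $A_i$. Join two training cases if they share a cell. Call the sample *good* if

1. every case has a cell that it shares with no other case, and
2. every connected component has at most $D$ cases.

Suppose some case shares all its cells. Choose a matching case for each $i\in I$, and group together the indices for which the same case was chosen. A union bound over these choices shows that the first condition fails with probability at most

$$\sum_{\mathcal P\text{ partition of }I}N^{1+|\mathcal P|}(K/2)^{-\sum_{g\in\mathcal P}|A_g|}.$$

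A union bound over trees on $D+1$ cases shows that the second fails with probability at most $CN^{D+1}K^{-aD}$. By (6) and the choice of $D$, both bounds are at most $1/4$ when $N/K^\kappa$ is a small enough constant. So the sample is good with probability at least $1/2$. This event depends only on the keys.

*Step 2: weights with vanishing odd power sums.* There are real numbers $\lambda_1,\dots,\lambda_L$ such that

$$\sum_l\lambda_l=1,\qquad\sum_l\lambda_l^{\,j}=0\quad\text{for odd }j\text{ with }3\le j\le D.\tag{7}$$

We use the recursion of Yoshida (1990). Start with the list $(1)$. For each odd $j$ with $3\le j\le D$ in turn, replace every entry $\lambda$ by the three entries $u\lambda,\ u\lambda,\ -2^{1/j}u\lambda$, where $u=1/(2-2^{1/j})$. For odd $i$, this multiplies the $i$th power sum by $u^i(2-2^{i/j})$. It preserves the sum, makes the $j$th power sum zero, and preserves earlier zeros.

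*Step 3: hidden states for the cells.* Each cell will have a state $(p_+,p_-,\zeta)$. Here $p_+,p_-\in[1/4,3/4]$, and $\zeta=(\alpha^1,\beta^1,\dots,\alpha^L,\beta^L)$ is a vector of signs.

For $0\le n_+,n_-\le D$ and $0\le\gamma<1$, let $\pi_{n_+,n_-}$ be the distribution of $\zeta$ with independent coordinates and means

$$E\alpha^l=\gamma\,(n_+-n_-)\,1\{n_++n_-=1\},\qquad E\beta^l=\gamma\,1\{n_++n_-=1\}.$$

Fix a grid of $D+1$ distinct points in $[1/4,3/4]$, and let $\mu_n$ be the $n$th moment of the uniform distribution on it. We claim that, for some $\gamma>0$, there is a distribution of states with $p_+,p_-$ in the grid and

$$E\big[p_+^{n_+}p_-^{n_-}\,1\{\zeta=\zeta_0\}\big]=\mu_{n_+}\mu_{n_-}\,\pi_{n_+,n_-}(\zeta_0)\tag{8}$$

for all $\zeta_0$ and all $0\le n_+,n_-\le D$.

For each $\zeta_0$, these equations form a square linear system in the probabilities of the states. Its matrix is the tensor product of two invertible Vandermonde matrices. At $\gamma=0$ the solution is the uniform distribution on states. By continuity the solution remains positive for some $\gamma>0$, and the equations with $n_+=n_-=0$ give it total mass one. This proves the claim.

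Draw the states of all cells independently from this distribution. They are part of the network.

*Step 4: the networks.* For $i\in I$, the key of $Z_i$ is uniform. Given this key and the parents of $Z_i$, its bit is 1 with probability $p_+$ if $t=1$ and $p_-$ if $t=-1$, taken from the state of the $i$th cell. Call a case *active* if these bits equal 1 for all $i\in I$.

Writing $\alpha_i^l,\beta_i^l$ for the signs in the $i$th cell of a case, define

$$F^l=\sum_{i\in I}\frac{\alpha_i^l}{\gamma}\prod_{j\in I,\ j<i}\Big(1-\frac{\beta_j^l}{\gamma}\Big),\qquad F=\sum_l\lambda_lF^l .$$

Once the states are fixed, $F$ is a function of the parents of $U$ other than $T$. It is bounded by a constant that does not depend on $K$ or on the states. Choose a constant $\theta>0$ such that $\theta(1+|F|)\le1/2$ always.

For $\sigma\in\{-1,1\}$, give a value of $U$ with bit $b$ the probability

$$\frac1K\times\begin{cases}1+\sigma\theta b\,(t-F),&\text{if the case is active},\\ 1+\theta bt,&\text{otherwise}.\end{cases}$$

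Every other node gets a uniform table. These networks are regular.

After the manipulation, the table of $U$ is the only nonuniform table. So the Bayes classifier $h_\sigma$ equals $\sigma b$ on active cases and $b$ on the others, whatever the states are. Take $\mathcal H=\{h_1,h_{-1}\}$. At every $x$, the probabilities $P_M(1,x)$ and $P_M(-1,x)$ differ by $\theta K^{-|\mathbf X|}$. Hence

$$\mathcal E(h)=\theta\cdot\mathrm{Unif}\{x:h(x)\ne h_\sigma(x)\}.$$

The sum of this expression over the two signs is at least $\theta2^{-|I|}$.

*Step 5: a good sample says nothing about $\sigma$.* Fix the labels and keys of a good sample. After averaging over the states, the likelihood of the bits factors over connected components. Consider one component, and index its cases by $s$. Up to factors that involve neither $\sigma$ nor the states, its likelihood is

$$E\Big[\,\Lambda\prod_{s\text{ active}}\big(1+\sigma\theta b_s(t_s-F_s)\big)\Big].$$

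Here $\Lambda$ is the likelihood of the bits of the $Z_i$. It has one factor $p_{t_s}$ or $1-p_{t_s}$ for each case $s$ and each of its cells. Since $\sigma^2=1$, it suffices to prove

$$E\Big[\Lambda\prod_{s\in S}(t_s-F_s)\Big]=0\tag{9}$$

for every set $S$ of active cases in the component with $|S|$ odd.

Expand all the factors $1-p_{t_s}$ in $\Lambda$. Each resulting monomial has a factor $p_+^{n_+}p_-^{n_-}$ for every cell of the component, with $n_+,n_-\le D$. An active case contributes to the exponent of each of its cells in every monomial.

By (8), the contribution of one monomial to (9) is a constant times $E_\pi\prod_{s\in S}(t_s-F_s)$. Under $E_\pi$, the cells have independent sign vectors, with distributions $\pi_{n_+,n_-}$ given by their exponents.

Fix $s\in S$, and let $\chi_i$ indicate that its $i$th cell has $n_++n_-=1$. If $\chi_i=1$, the exponent comes from $s$ itself, so $n_+-n_-=t_s$. At least one $\chi_i$ equals 1, because $s$ has an unshared cell. Consequently

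$$E_\pi F_s^l=t_s\sum_{i\in I}\chi_i\prod_{j\in I,\ j<i}(1-\chi_j)=t_s .$$

By (7), $t_s-F_s$ has mean zero.

The vectors $(F_s^l)_{s\in S}$, for $l=1,\dots,L$, are independent and identically distributed under $E_\pi$. So each joint cumulant of order $j\ge2$ of the variables $t_s-F_s$ is $(-1)^j\sum_l\lambda_l^j$ times the corresponding cumulant of one such vector. By (7), all joint cumulants of odd order at most $D$ vanish.

The moment $E_\pi\prod_{s\in S}(t_s-F_s)$ is a sum, over partitions of $S$, of products of the cumulants of the blocks. Since $|S|$ is odd and at most $D$, every partition has a block whose cumulant vanishes. This proves (9).

The two data distributions therefore agree on good samples, and they are within total variation $1/2$. Fact B gives expected excess error at least $\theta2^{-|I|-2}$ on one of the networks. ■

The two bounds meet in the following cases.

**Corollary 5** *Suppose $r\ge1$ and some unmanipulated child of $T$ has all of $A_1\cup\dots\cup A_r$ among its parents. Let $f=\max_i|A_i|$, and let $m$ be the number of indices attaining this maximum. Assume at least one of the following:*

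*(a) the parents of the upstream children, other than $T$, are d-separated from $T$ given the empty set;*

*(b) $m\ge f-1$.*

*Fix a sufficiently small $\varepsilon>0$, depending only on $\mathcal G,T,\mathbf Z$. The sample size needed to guarantee expected excess error at most $\varepsilon$, over all regular networks and correct classes of two classifiers, is $\Theta(K^\kappa)$, where $\kappa=\kappa(A_1,\dots,A_r)$. Under (b), $\kappa=fm/(m+1)$.*

**Proof** The lower bound is Theorem 4. Under (a), apply Theorem 3 to the second balancing list, with a partition attaining (5).

Under (b), put $\kappa_0=fm/(m+1)$. Then $f-1\le\kappa_0<f$ and $m(f-\kappa_0)=\kappa_0$. So the first balancing list satisfies the condition of Theorem 3 with $\kappa_0$.

It remains to check that $\kappa_0$ solves (5). The partition into singletons has cost $\kappa_0$. In any partition, consider a block $g$ containing $j\ge1$ indices with $|A_i|=f$. Take the one whose child $Z_i$ comes first in a topological order. Its set $A_i$ contains none of the other $j-1$ children, so $|A_g|\ge f+j-1$. Since $f-\kappa_0\le1$, the block costs at least $j(f-\kappa_0)$. Every partition therefore costs at least $m(f-\kappa_0)=\kappa_0$. ■

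Condition (b) holds whenever each upstream child has at most one parent besides $T$. If none has another parent, the exponents are $1/2,\ 2/3,\ 3/4,\dots$ as $r$ increases.

Shared parents can change the best way to match cases. Suppose the $r$ upstream children have the same $d$ other parents, and that the corollary applies under (a). For $\kappa\le d+1$, a partition into $j$ blocks costs $r+j(d-\kappa)$. Solving (5) gives

$$\kappa=\begin{cases}(d+r)/2,&r\le d,\\ (d+1)\,r/(r+1),&r\ge d.\end{cases}$$

In the first range it is optimal to match a case with one other case on all the children at once. In the second it is optimal to find a separate match for each child.

## 5. Conclusions

The ancestor condition was introduced as a sufficient condition for one set of features to be invariant. In our setting it is also necessary for any method to learn from a correct graph and a correct hypothesis class with a sample size independent of $K$. Beyond that condition, a learner needs further assumptions about the features, or a sample that grows as a power of $K$. This gives a precise form to the tradeoff between causal errors and modelling assumptions discussed by Tillman and Spirtes (2010). It does not conflict with their simulations, where the linear Gaussian model supplies the further assumptions.

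These are worst-case results for a fixed graph. The constants depend on the graph, and the error level in Theorem 4 can be very small. We have not determined the exponent for every graph. Theorems 2–4 can leave a gap when manipulated children reach unmanipulated ones through intermediate nodes, when no single unmanipulated child has all the relevant parents, or when conditions (a) and (b) both fail. We have also not treated smooth mechanisms, or graphs in which only some features take many values.
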